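# Two-Controller LQG Control over Prefix-free Links: A Convex Characterization up to a Logarithmic Rate Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-invariant MIMO LQG system operated by two stations, each with its own sensors and actuators. The stations exchange prefix-free codewords over noiseless, delay-free links, and they can also signal to each other through the plant. We assume shared randomness, a stabilizable plant, positive definite cost weights and a stable steady-state Kalman filter. No nestedness condition is imposed. For each $T$ we give a convex log-determinant program of size polynomial in $T$. It is feasible whenever some policy, linear or not, attains a given cost with a given pair of rates. Conversely, suppose it is feasible at a cost above the centralized optimum and $T\ge n\log\kappa$. Then that cost is attained with $O(d\log T)$ additional bits per step on each link. Here $n$ and $d$ are the state and input dimensions, and $\kappa$ bounds the conditioning of the centralized problem and of the cost margin. The proof rests on a max-flow min-cut duality between the bits the plant can carry and the bits the stations need.

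## I. Introduction

Suppose a remote sensing platform sends binary codewords to a controller that observes some of the state coordinates itself. Cuvelier and Tanaka [1] asked how short the codewords can be under a constraint on LQG cost. They answered, up to $O(n)$ bits per step, with a log-determinant program for causally conditioned directed information (DI). Their program credits the controller with whatever the dynamics carry from the hidden coordinates to the observed ones. If the platform has an actuator, it can use this path deliberately. We determine the resulting tradeoff, up to a rate gap, in the symmetric setting where both stations sense, act and transmit.

The DI approach was developed in [2]–[5]. It has been extended to noisy side information [6], to several sensors and partial observation [7], [8], and to nonlinear plants [9]. In these works one station chooses all the inputs.

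With two acting stations, optimal policies can be nonlinear [10]. Convex formulations are known for information structures that remove the incentive to signal [11], [12], and convex relaxations give lower bounds for others [13], [14]. Constant-factor approximations of the cost are known for Witsenhausen's problem with IID coordinates [15] and for scalar infinite-horizon plants [16]. The closest work is that of Grover and Sahai [17], who add a rate-limited link to Witsenhausen's two-stage problem. Their binning scheme is within a constant factor of optimal in the limit of many IID coordinates, and in the scalar case at each fixed rate. An information-theoretic converse that tracks input–state correlation appears in [18], and a MIMO signaling design in [19]. We know of no earlier matching bounds for general matrix plants.

As in [1], and as in the theory of Gaussian relay networks [20], we measure the approximation in bits. Under the assumptions of Sec. II, which include shared randomness, our contributions are the following.

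1. We prove a family of lower bounds on the rate of each link. They hold for all nonlinear policies and are convex in the second moments of the trajectory.
2. We express the exponentially many bounds as one convex program of polynomial size, and identify them with the cuts of a matching problem.
3. For every cost above the centralized optimum, we construct zero-delay codes that meet the bounds on both links to within $O(d\log(n\log\kappa))$ bits per step.

Exchanging state estimates directly takes $O(n\log\kappa)$ bits per step, and signaling can change the answer by an amount of order $\log\kappa$ (Appendix B). The gap is logarithmic in these quantities.

The guarantee concerns rate at a fixed cost. It does not approximate the optimal cost at a fixed rate, so it does not subsume [15]–[17]. The codes are random, and we make no claim about their complexity or about the necessity of the logarithmic factor. They combine dithered quantization [4], [21], binning [22], the dirty-paper idea [23], the replacement of bin indices by shared randomness [24], and sampling by exponential races [25].

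**Notation.** Logarithms are base two, and all constants in $O(\cdot)$ are absolute. We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information, $\ell(a)$ for the length of a string, and $\|x\|_Q^2=x^{\mathsf T}Qx$. Matrix norms are spectral. The Elias gamma code is a prefix-free code that spends at most $2\log m+1$ bits on an integer $m\ge1$.

## II. System model and problem formulation

The plant and the measurements of station $i\in\{1,2\}$ are
$$
x_{t+1}=Ax_t+B_1u^1_t+B_2u^2_t+w_t,\qquad z^i_t=C_ix_t+v^i_t. \tag{1}
$$
Here $x_t\in\mathbb R^n$, $u^i_t\in\mathbb R^{d_i}$ and $d=d_1+d_2\ge1$. Symbols without a station index denote stacked quantities. The sequences $w_t$ and $v_t$ are independent, IID, zero-mean Gaussian, with covariances $W,V\succeq0$.

At time $t$ both stations take their measurements. Station 2 sends a codeword $a^2_t$, station 1 replies with $a^1_t$, and then both act. Each $a_t^i$ belongs to a prefix-free set that depends only on $i$ and $t$. Each codeword and input is a measurable function of the station's measurements so far, the codewords it has received, and a shared random variable $\omega$ independent of the plant's randomness.

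The triple $(R_1,R_2,\gamma)$ is *achievable* if some policy satisfies
$$
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\,\ell(a^i_t)\le R_i\quad(i=1,2),\qquad
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big]\le\gamma .
$$
We allow $R_i=\infty$. The model of [1] corresponds to $C=I$, $V=0$, $d_1=0$ and $R_2=\infty$.

We make the following assumptions throughout.

- The pair $(A,B)$ is stabilizable, and $Q,\Phi\succ0$.
- The equation $P=A(P-LCP)A^{\mathsf T}+W$, with $N=CPC^{\mathsf T}+V$ and $L=PC^{\mathsf T}N^{-1}$, has a solution $P\succeq0$ for which $N\succ0$ and $F=A-ALC$ is stable.
- The initial state is $x_1\sim\mathcal N(0,P)$, independent of the noises.

The centralized Kalman filter, which neither station can run alone, is
$$
\bar x_1=0,\quad \nu_t=z_t-C\bar x_t,\quad \hat x_t=\bar x_t+L\nu_t,\quad \bar x_{t+1}=A\hat x_t+Bu_t. \tag{2}
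$$
Under every policy the $\nu_t$ are IID $\mathcal N(0,N)$ and independent of $\omega$.

Let $S\succeq Q$ be the stabilizing solution of the control Riccati equation, and set $\Lambda=B^{\mathsf T}SB+\Phi$ and $K=-\Lambda^{-1}B^{\mathsf T}SA$. The centralized optimal cost is $\gamma_0=\operatorname{Tr}(SW)+\operatorname{Tr}(K^{\mathsf T}\Lambda K(P-LCP))$. Completing the square gives
$$
\sum_{t=1}^\tau\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big]
=\tau\gamma_0+\sum_{t=1}^\tau\mathbb E\|u_t-K\hat x_t\|_\Lambda^2+\mathbb E\|x_1\|^2_{S-Q}-\mathbb E\|x_{\tau+1}\|^2_{S-Q}. \tag{3}
$$
We call $\|u_t-K\hat x_t\|_\Lambda^2$ the *excess cost*, and put $\Gamma=\gamma-\gamma_0$.

For $\gamma>\gamma_0$, let $\kappa\ge4$ be any common upper bound on:

- $n$, $d$, $\dim z_t$, $\Gamma$ and $1/\Gamma$;
- the norms of $A,B,C,K,L,\Lambda^{\pm1},N^{\pm1}$;
- the sums $\sum_{t\ge0}\|(A+BK)^t\|$ and $\sum_{t\ge0}\|F^t\|$.

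## III. Converse

### A. Blocks and cuts

Fix a block length $T$, and list the variables of a block as
$$
(y_1,\dots,y_{4T})=(z^1_1,z^2_1,u^1_1,u^2_1,\ z^1_2,z^2_2,u^1_2,u^2_2,\ \dots).
$$
Each *entry* $y_j$ belongs to one station and is either an observation or an action. Running (2) on these entries makes $\nu_t$ and $\hat x_t$ fixed linear functions of $y$.

A second-moment matrix $\Sigma\succeq0$ for $y$ is *admissible* if each $\nu_t$ has second moment $N$ and is orthogonal to all entries of earlier time steps. These are linear constraints on $\Sigma$. The block cost
$$
J(\Sigma)=\sum_{t=1}^T\mathbb E\|u_t-K\hat x_t\|_\Lambda^2
$$
is linear as well.

For an index set $\mathcal I$, let $\Sigma_{j|\mathcal I}$ be the error second moment of the best linear estimate of $y_j$ from $y_{\mathcal I}$. Put
$$
D(j|\mathcal I)=\tfrac12\log\det\Sigma_{j|\mathcal I}.
$$
This is the infimum, over all linear estimators, of half the log-determinant of a linear function of $\Sigma$. It is therefore concave and upper semicontinuous in $\Sigma$.

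For link $i$, call station $i$ the *sender* and the other station the *receiver*. A *cut* is a total order $\prec$ on $\{1,\dots,4T\}$ with two properties:

- each station's entries keep their natural order;
- if $j$ is a sender index and $l<j$, then $l\prec j$.

A cut describes a genie that shows the sender's entries to the receiver with some delay. Write ${\prec}j$ for the set of predecessors of $j$, and ${<}j$ for $\{1,\dots,j-1\}$. Define
$$
g_\prec(\Sigma)=\frac T2\log\det N-\sum_{j\text{ observation}}D(j|{\prec}j),\qquad
G_i(\Sigma)=\max_{\prec\text{ a cut for link }i}g_\prec(\Sigma). \tag{4}
$$
Each $G_i$ is convex and lower semicontinuous. For admissible $\Sigma$ the natural order has value zero, so $G_i\ge0$.

Let $\mathcal C_T$ be the set of triples $(R_1,R_2,\gamma)$ for which some admissible $\Sigma$ satisfies
$$
J(\Sigma)\le T(\gamma-\gamma_0),\qquad G_1(\Sigma)\le TR_1,\qquad G_2(\Sigma)\le TR_2. \tag{5}
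$$

### B. The lower bound

**Theorem 1.** Under the assumptions of Sec. II, every achievable triple lies in $\mathcal C_T$ for every $T\ge1$.

*Proof.* Fix a policy that achieves the triple, and consider the times $t_0+1,\dots,t_0+T$. Let $\mathcal G=(\omega,z_{1:t_0})$ and $\check x_t=(A+BK)^{t-1}\bar x_{t_0+1}$, which is a function of $\mathcal G$. Form $y$ from
$$
z_{t_0+t}-C\check x_t\quad\text{and}\quad u_{t_0+t}-K\check x_t,\qquad t=1,\dots,T.
$$
Running (2) on $y$ reproduces the true innovations and excess costs. Hence the second-moment matrix $\Sigma$ of $y$ is admissible, and $J(\Sigma)$ is the expected excess cost of the block.

Fix a link with $R_i<\infty$ and a cut $\prec$. Let $Z$ collect the observation entries, and let $\mathbf a$ collect the sender's codewords in the block. Then $h(Z|\mathcal G)=\frac T2\log\det(2\pi eN)$. By Kraft's inequality,
$$
h(Z|\mathcal G)-h(Z|\mathcal G,\mathbf a)\le H(\mathbf a)\le\sum_{t=1}^T\mathbb E\,\ell(a^i_{t_0+t}). \tag{6}
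$$

Given $(\mathcal G,\mathbf a)$, every action entry is a function of the observations that precede it in $\prec$. For a receiver action, the receiver's own earlier observations suffice. For a sender action, all earlier observations of both stations suffice, and they precede it by the definition of a cut.

Expand $h(Z|\mathcal G,\mathbf a)$ by the chain rule in the order $\prec$, and apply the Gaussian maximum entropy bound:
$$
h(Z|\mathcal G,\mathbf a)=\sum_{j\text{ obs.}}h(y_j|y_{\prec j},\mathcal G,\mathbf a)\le\sum_{j\text{ obs.}}\tfrac12\log\det(2\pi e\,\Sigma_{j|\prec j}).
$$
Together with (6), this shows that the expected number of bits sent on link $i$ during the block is at least $G_i(\Sigma)$.

Since the average cost is finite and $Q\succ0$, there are $\tau_m\to\infty$ with $\mathbb E\|x_{\tau_m+1}\|^2/\tau_m\to0$. Let $\Sigma^{(m)}$ be the average of $\Sigma$ over the first $\lfloor\tau_m/T\rfloor$ blocks. By (3) and convexity,
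$$
\limsup_m J(\Sigma^{(m)})\le T\Gamma,\qquad \limsup_m G_i(\Sigma^{(m)})\le TR_i .
$$
The $\Sigma^{(m)}$ are bounded, because $y$ is a fixed linear function of the $\nu_t$ and the $u_t-K\hat x_t$. By lower semicontinuity, any limit point satisfies (5). ∎

## IV. A convex programming approach to the tradeoff

### A. Derivation of the convex program

**Lemma 1.** Condition (5) is equivalent to a convex feasibility problem with $O(T^2)$ log-determinant constraints and linear matrix inequalities, each of order at most $T(d+\dim z_t)$.

*Proof.* An initial segment of a cut consists of the first $a$ sender entries and the first $b$ receiver entries, for some $a,b$. Cuts are therefore the monotone paths from $(0,0)$ to $(2T,2T)$ through those grid points that represent such segments. Give length $D(j|\mathcal I)$ to an edge that appends an observation $j$ to a segment $\mathcal I$. Give length zero to the other edges.

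The constraint $G_i\le TR_i$ says that every path has length at least $\frac T2\log\det N-TR_i$. This holds exactly when there are potentials $\psi$ on the grid points such that $\psi(0,0)=0$, $\psi(2T,2T)\ge\frac T2\log\det N-TR_i$, and the increase of $\psi$ along each edge is at most its length. By the Schur complement formula, $s\le D(j|\mathcal I)$ holds exactly when some $\Pi\succ0$ satisfies
$$
s\le\tfrac12\log\det\Pi,\qquad
\begin{bmatrix}\Sigma_{jj}-\Pi&\Sigma_{j\mathcal I}\\ \Sigma_{\mathcal Ij}&\Sigma_{\mathcal I\mathcal I}\end{bmatrix}\succeq0. \qquad∎
$$

### B. Cuts in terms of supply and demand

Now let $\Sigma\succ0$ be admissible. Rescale each action entry so that $\Sigma_{k|<k}=I$. This does not change (4), and the stations undo the scaling before applying an input.

In any order, $\sum_jD(j|{\prec}j)=\frac12\log\det\Sigma$. In the natural order the observations contribute $\frac T2\log\det N$ and the actions contribute zero. Hence
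$$
g_\prec(\Sigma)=\sum_{k\text{ action}}D(k|{\prec}k). \tag{7}
$$
If $d_1=0$, the best cut for link 1 puts all receiver entries first. Then $G_1$ equals the Gaussian causally conditioned DI $\sum_tI(z^1_{1:t};u^2_t|u^2_{1:t-1},z^2_{1:t})$, in agreement with [1]. If the sender acts, its actions contribute nonpositive terms to (7), which are the credit for signaling.

Fix a link. A *pair* $(j,k)$ consists of a sender action $j$ and a receiver action $k>j$. Let $\mathcal I_{j,k}$ contain the sender indices up to $j$ and the receiver indices up to $k$. We also allow $j=0$ in $\mathcal I_{j,k}$. Define
$$
\sigma(j,k)=-D(j|\mathcal I_{j,k}\setminus j),\qquad \delta(j,k)=D(k|\mathcal I_{j,k}\setminus k),
$$
where $\delta$ is also defined for $j=0$.

The *supply* $\sigma(j,k)\ge0$ is nondecreasing in $k$. It counts the bits that action $j$ can convey by the time of action $k$. The *demand* $\delta(j,k)\ge0$ is nonincreasing in $j$. It counts the bits needed for action $k$ that are still undetermined at action $j$.

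**Lemma 2.** There are nonnegative integers $r_{j,k}$, one for each pair, and $b_k$, one for each receiver action, such that
$$
\sum_{k'\le k}r_{j,k'}\le\sigma(j,k)+1, \tag{8}
$$
$$
b_k+\sum_{j'>j}r_{j',k}\ge\delta(j,k)-1, \tag{9}
$$
$$
\sum_kb_k\le G_i(\Sigma). \tag{10}
$$
Here (8) and (9) hold for all pairs, and (9) also holds for $j=0$.

The proof is in Appendix A. The code below uses action $j$ to deliver $r_{j,k}$ bits toward action $k$, and sends the remaining $b_k$ bits over the link.

## V. Quantization and prefix-free coding

Fix an admissible $\Sigma\succ0$, rescaled as above, together with $T\ge2$ and $\rho\ge1$. Put $M=4\rho T$. Apply Lemma 2 to both links. In a pair $(j,k)$, the sender is the owner of $j$.

### A. The reference process

For an action $k$, write the best linear estimate of $y_k$ from $y_{<k}$ as $\alpha_k+\beta_k$. The term $\alpha_k$ involves the owner's entries, and $\beta_k$ involves the other station's entries.

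Let $\theta_k$ be a shared dither, uniform on the centered cube of side $\sqrt6$. The other station computes the point $\lambda_k$ of the lattice $\sqrt6\,\mathbb Z^{\dim y_k}$ nearest to $\beta_k+\theta_k$. In the *reference process* the owner is given $\lambda_k$ and sets
$$
y_k=\alpha_k+\lambda_k-\theta_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I/2)\ \text{independent}. \tag{11}
$$
The observations are $z_t=C\bar x_t+\nu_t$. Because $\Sigma$ may be any admissible matrix, the rest of the section is devoted to conveying $\lambda_k$ cheaply.

For a pair $(j,k)$ let $X_{j,k}=\Sigma_{j|\mathcal I_{j,k}\setminus j}$ and $Y_{j,k}=\Sigma_{k|\mathcal I_{j,k}\setminus k}$, and define $Y_{0,k}$ likewise. Then
$$
\det X_{j,k}=2^{-2\sigma(j,k)},\qquad \det Y_{j,k}=2^{2\delta(j,k)},\qquad Y_{j,k}\succeq I.
$$
Multiply the errors of these two linear estimates by $X_{j,k}^{-1/2}$ and $Y_{j,k}^{-1/2}$, respectively, and stack them into a vector in $\mathbb R^d$. This vector has the form $p_{j,k}-q_{j,k}$. Here $p_{j,k}$ is linear in the sender's entries up to $j$, and $q_{j,k}$ is linear in the receiver's entries up to $k$. The coefficient of $y_j$ in the upper block of $p_{j,k}$ is $X_{j,k}^{-1/2}$.

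For a lattice point $\lambda$, let $q_{j,k}[\lambda]$ be $q_{j,k}$ with $\alpha_k+\lambda-\theta_k$ substituted for $y_k$. Then
$$
q_{j,k}[\lambda+\Delta]=q_{j,k}[\lambda]+\Xi_{j,k}\Delta,
$$
where $\Xi_{j,k}$ is a fixed matrix whose lower block is $-Y_{j,k}^{-1/2}$.

With the same substitution, let $e_k[\lambda]$ be $Y_{0,k}^{-1/2}$ times the error in estimating $y_k$ from the receiver's earlier entries. The receiver can compute $q_{j,k}[\lambda]$ and $e_k[\lambda]$ for every $\lambda$ before it acts. We call $e_k[\lambda_k]$ and the vectors $p_{j,k}-q_{j,k}[\lambda_k]$ the *check vectors* of $k$.

**Lemma 3.** If the $\nu_t$ are IID $\mathcal N(0,N)$, the reference process has mean zero and second moment $\Sigma$. Every linear function of its entries and of the $\xi_k$ is a linear combination of independent Gaussian and uniform variables. Each coordinate of a check vector is such a function, with variance at most one.

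*Proof.* Given the innovations and all earlier entries, the quantization error $\zeta_k=\lambda_k-\theta_k-\beta_k$ is uniform on the cube [21]. Its covariance is $I/2$. Thus the $\nu_t$, $\zeta_k$ and $\xi_k$ are mutually independent, and $y_k=\alpha_k+\beta_k+\zeta_k+\xi_k$. The process has the same sequential regression coefficients and residual covariances as $\Sigma$, so its second moment is $\Sigma$.

With $y_k$ left in place, each coordinate of a check vector would have variance one. All other entries involved have index below $k$. The substitution therefore only deletes an independent term in $\xi_k$. ∎

### B. The block code

The shared randomness contains the following independent objects, in addition to the $\theta_k$.

- For each pair, a dither $\theta_{j,k}$ uniform on $[0,1)^d$ and a uniformly random function $f_{j,k}:\mathbb Z^d\to\{0,1\}^{r_{j,k}}$.
- For each action $k$ and each lattice point, an infinite string of fair bits, called its *tag*.
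- For each action $j$, IID standard exponentials $E_m$ indexed by $m\in\{0,1\}^{r_j}$, where $r_j=\sum_kr_{j,k}$.

The *label* of $p\in\mathbb R^d$ for the pair $(j,k)$ is $\lfloor p/M+\theta_{j,k}\rfloor$. The *key* $m_{j,k}$ is the value of $f_{j,k}$ at the label of $p_{j,k}$. A vector *fits* $(j,k)$ *within* $s$ if some point at $\ell_\infty$-distance at most $s$ from it has a label that $f_{j,k}$ maps to $m_{j,k}$.

The actions are processed in order, in three steps each.

**Step 1: encoding for action $k$.** The sender forms the list $\mathcal L_k$ of nonzero lattice vectors $\Delta$ such that $\|Y_{0,k}^{-1/2}\Delta\|_\infty\le2\rho$ and, for every pair $(j,k)$, the vector $p_{j,k}+\Xi_{j,k}\Delta$ fits within $2\rho$. It finds the least $\chi\ge0$ such that the first $b_k+\chi$ bits of the tag of $\lambda_k$ differ from those of every $\lambda_k+\Delta$ with $\Delta\in\mathcal L_k$. It sends $\chi$ in unary, followed by these bits.

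**Step 2: decoding for action $k$.** The receiver accepts a lattice point $\lambda$ if its tag begins with the received bits, $\|e_k[\lambda]\|_\infty\le\rho$, and every $q_{j,k}[\lambda]$ fits within $\rho$. If exactly one point is accepted, the receiver uses it as $\lambda_k$ in (11). Otherwise it uses zero.

**Step 3: signaling with an action $j$.** After decoding for $j$, its owner still has to choose $\xi_j$. With everything else fixed, the tuple $m_j=(m_{j,k})_k$ is a function of $\xi_j$. Let $\pi$ be its law when $\xi_j\sim\mathcal N(0,I/2)$. The owner selects the $m$ that minimizes $E_m/\pi(m)$, and draws $\xi_j$ from its conditional law given $m_j=m$. It sends the rank of $E_m$ among all $2^{r_j}$ exponentials with the gamma code. The other station recovers $m_j$ from this rank.

These messages fit the schedule of Sec. II. The codeword $a^2_t$ carries the rank for $u^2_{t-1}$ and the tag bits for $u^1_t$. Station 1 then determines $u^1_t$. The codeword $a^1_t$ carries the rank for $u_t^1$ and the tag bits for $u^2_t$. Every field is self-delimiting, so the codewords are prefix-free.

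**Lemma 4.** Suppose the innovations of the block are independent of the code's randomness, and each input applied to the plant is a fixed function of the corresponding action entry.

(a) If all check vectors of $k$ have $\ell_\infty$-norm at most $\rho$, then $\lambda_k$ is decoded correctly.

(b) Station $i$ sends at most $G_i(\Sigma)+O(dT\log(\rho T))$ bits in expectation. This includes the bits sent after any decoding errors.

*Proof.* (a) The true point passes all three tests. Suppose that $\lambda_k+\Delta$, with $\Delta\neq0$, passes the last two. The triangle inequality gives $\Delta\in\mathcal L_k$, so this point fails the tag test.

(b) *Independence.* In Step 3, the winner $m$ has law $\pi$. It is independent of the minimum $\tau=E_m/\pi(m)$, which is a standard exponential. Hence $\xi_j$ is $\mathcal N(0,I/2)$, independently of the earlier entries, the innovations, the dithers, the functions $f$ and the tags.

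The entries and keys thus have the same law as if the $\xi_j$ were drawn independently and the keys were simply handed over. In that description, $f_{j,k}$, $\theta_{j,k}$ and the tags of action $k$ affect no entry with index below $k$. This remains true after a decoding error.

*The rank.* Condition on $m$ and $\tau$. Every other $E_{m'}$ equals $\tau\pi(m')$ plus a fresh standard exponential. It therefore lies below $E_m$ with probability at most $\tau\pi(m)$. So the expected rank is at most
$$
1+2^{r_j}\,\mathbb E\sum_m\pi(m)^2 .
$$
The expectation on the right is the probability that two independent draws $\xi,\xi'$ give the same keys.

If their labels agree for $(j,k)$, then $\|X_{j,k}^{-1/2}(\xi-\xi')\|_\infty<M$. Since $\xi-\xi'\sim\mathcal N(0,I)$, bounding its density by its maximum shows that this has probability at most $M^d2^{-\sigma(j,k)}$. If the labels differ, the keys agree with probability $2^{-r_{j,k}}$, independently over $k$. Split according to the last $k$, if any, at which the labels agree. By (8),
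$$
2^{r_j}\,\mathbb E\sum_m\pi(m)^2\le1+\sum_kM^d\,2^{-\sigma(j,k)+\sum_{k'\le k}r_{j,k'}}\le1+2TM^d .
$$
By Jensen's inequality, the rank costs $O(d\log M)$ bits in expectation.

*The list.* Condition on the vectors $p_{j,k}$ for a fixed $k$, and fix a lattice vector $\Delta$. Call $j$ *blind* if $\|Y_{j,k}^{-1/2}\Delta\|_\infty\le M+2\rho$. For $\Delta\in\mathcal L_k$, the index $0$ is blind.

If $j$ is not blind, every point within $2\rho$ of $p_{j,k}+\Xi_{j,k}\Delta$ differs from $p_{j,k}$ by more than $M$ in some coordinate. It thus has a different label. The expected number of labels of such points is $(1+4\rho/M)^d=(1+1/T)^d$. The fit therefore succeeds with probability at most $(1+1/T)^d2^{-r_{j,k}}$, independently over $j$.

At most $(4M)^d2^{\delta(j,k)}$ lattice vectors make a given $j$ blind. To see this, let $d'=\dim y_k$, and place a cube of side $\sqrt6$ around each such vector. Since $Y_{j,k}\succeq I$, these disjoint cubes lie in the ellipsoid $\{\|Y_{j,k}^{-1/2}x\|_2\le2M\sqrt{d'}\}$. Its volume is at most $(8\pi eM^2)^{d'/2}2^{\delta(j,k)}$, and $8\pi e/6<16$.

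Split according to the last blind index. By (9),
$$
\mathbb E|\mathcal L_k|\le\sum_j(4M)^d\,e^d\,2^{\delta(j,k)-\sum_{j'>j}r_{j',k}}\le2(T+1)(4eM)^d\,2^{b_k}.
$$
The tags are independent of $(\lambda_k,\mathcal L_k)$. Thus $\mathbb P(\chi>s)\le2^{-b_k-s}\,\mathbb E|\mathcal L_k|$, which gives $\mathbb E\chi=O(d\log M)$. Step 1 sends $b_k+2\chi+1$ bits. Summing over the block and using (10) proves (b). ∎

### C. The main result

**Theorem 2.** There is an absolute constant $c$ with the following property. Under the assumptions of Sec. II, let $\gamma>\gamma_0$ and let $T\ge n\log\kappa$ be an integer.

(i) If $(R_1,R_2,\gamma)$ is achievable, then it lies in $\mathcal C_T$.

(ii) If $(R_1,R_2,\gamma)\in\mathcal C_T$, then $(R_1+cd\log T,\ R_2+cd\log T,\ \gamma)$ is achievable.

With $T=\lceil n\log\kappa\rceil$, the gap is $O(d\log(n\log\kappa))$ bits per step on each link.

*Proof.* Part (i) is Theorem 1. For (ii), take $\Sigma$ satisfying (5). The policy in which the $u_t-K\hat x_t$ are independent standard Gaussians has a positive definite admissible matrix. Mix a small multiple of that matrix into $\Sigma$. By convexity, we may then assume
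$$
\Sigma\succ0,\qquad J(\Sigma)\le(T+\tfrac14)\Gamma,\qquad G_i(\Sigma)\le TR_i+1 .
$$
Lemma 4 does not depend on the conditioning of $\Sigma$. Set $\rho=c_1T\log\kappa$ and $\varepsilon=(\kappa T)^{-c_2}$, for large absolute constants $c_1,c_2$.

Under $\Sigma$, the variables $u_t-K\hat x_t$ have second moments at most $(\kappa T)^{O(1)}$. They drive the stable recursion
$$
\hat x_{t+1}=(A+BK)\hat x_t+B(u_t-K\hat x_t)+L\nu_{t+1}. \tag{12}
$$
So every coordinate of every action, in the original units, has standard deviation at most some $s_*=(\kappa T)^{O(1)}$. Put $U=\rho\sqrt d\,s_*$.

*The policy.* Divide time into frames with steps $0,1,\dots,T$, using fresh shared randomness in each frame. By linearity, $\hat x_t$ is the sum of two *shares*. The share of station $i$ is the output of (2), run from the beginning of time on that station's measurements and inputs alone.

At step 0, each station rounds its share to $(\varepsilon/\sqrt n)\mathbb Z^n$ and sends the integer coordinates with a signed gamma code. The sum $\check x_0$ of the rounded shares satisfies $\|\hat x_0-\check x_0\|\le\varepsilon$. The stations apply $u_0=K\check x_0$.

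At steps $1,\dots,T$, let $\check x_t=(A+BK)^t\check x_0$. The stations run the block code on the observations $z_t-C\check x_t$ and apply $u_t=K\check x_t+u'_t$. Here $u'_t$ consists of the block actions, except that a station applies zero in place of any block action of norm above $U$.

*Control cost.* Condition on everything up to step 0 of a frame. Let $\nu'_t$ and $\hat x'_t$ be obtained by running (2), from zero, on $z_t-C\check x_t$ and $u_t'$. Put $\eta_t=F^{t-1}A(\hat x_0-\check x_0)$. Subtracting the two filter recursions gives
$$
\nu'_t=\nu_t+C\eta_t,\qquad u_t-K\hat x_t=u'_t-K\hat x'_t-K(I-LC)\eta_t. \tag{13}
$$
The $\eta_t$ are fixed by the conditioning, and $\sum_t\|\eta_t\|\le\kappa^2\varepsilon$.

Consider the reference process driven by $\nu'$ and by the same $\theta_k$ and $\xi_k$ as the actual process. It is the process of Lemma 3 with a shift in the innovations, of normalized size
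$$
\mu=\Big(\sum_t\|N^{-1/2}C\eta_t\|^2\Big)^{1/2}\le\kappa^4\varepsilon\le1 .
$$
A linear function with standard deviation $s$ acquires a mean of absolute value at most $\mu s$. In particular, the reference process has expected block cost at most $(1+\mu^2)J(\Sigma)$.

Let $\mathcal B$ be the event that, in the reference process, a coordinate of a check vector exceeds $\rho$ in absolute value, or a coordinate of an action exceeds $\rho s_*$. There are at most $3dT^2$ such coordinates. Centered uniform variables, like Gaussian ones, satisfy $\mathbb E e^{s\zeta}\le e^{s^2\operatorname{Var}\zeta/2}$. Lemma 3 therefore gives
$$
\mathbb P(\mathcal B)\le6dT^2e^{-(\rho-1)^2/2}.
$$
Outside $\mathcal B$, Lemma 4(a) and induction on the index show that the actual entries equal the reference entries, and that no action is replaced by zero.

Let $Z'=\sum_{t=1}^T\|u'_t-K\hat x'_t\|_\Lambda^2$ in the actual process. Since $\|u'_t\|\le2U$ always, (2) gives $(\mathbb EZ'^2)^{1/2}\le\rho^2\kappa^{O(T)}$. By Cauchy–Schwarz, for large $c_1$,
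$$
\mathbb EZ'\le(1+\mu^2)J(\Sigma)+\rho^2\kappa^{O(T)}\,\mathbb P(\mathcal B)^{1/2}\le(1+\mu^2)J(\Sigma)+\Gamma/4 .
$$
Step 0 has excess cost at most $\kappa^3\varepsilon^2$. By (13), the expected excess cost of the whole frame is at most
$$
\kappa^3\varepsilon^2+\big(\sqrt{\mathbb EZ'}+\kappa^{O(1)}\varepsilon\big)^2\le(T+1)\Gamma
$$
for large $c_2$. This bound holds in every frame, whatever happened earlier. By (3), the average cost is at most $\gamma$.

*Rates.* The last bound gives $\mathbb E\|u_t-K\hat x_t\|^2\le(\kappa T)^{O(1)}$ at all times. By (12), the same kind of bound holds for $\hat x_t$, and hence for $u_t$ and $z_t$. It also holds for the two shares, because $\sum_t\|F^t\|\le\kappa$. Step 0 thus costs $O(n\log(\kappa T))=O(T\log T)$ bits in expectation.

By Lemma 4(b), and since $\log(\rho T)=O(\log T)$, steps $1,\dots,T$ cost station $i$ at most $TR_i+O(dT\log T)$ bits. Dividing by $T+1$ completes the proof. ∎

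**Corollary 1.** Take $\gamma$ and $T$ as in Theorem 2.

(a) If $(0,0,\gamma)\notin\mathcal C_T$, then no pair of controllers without communication links attains cost $\gamma$. Otherwise $\gamma$ is attained with $cd\log T$ bits per step in each direction.

(b) Consider the model of [1], with shared randomness and with an actuator added at the encoder. The minimum rate of its single link lies between $\mathcal R_T$ and $\mathcal R_T+cd\log T$, where
$$
\mathcal R_T=\inf\{G_1(\Sigma)/T:\ \Sigma\text{ admissible},\ J(\Sigma)\le T\Gamma\}.
$$

*Proof.* Part (a) is the case $R_1=R_2=0$. For (b), let $z^2_t$ be the coordinates seen by the controller and $z^1_t$ the remaining ones, and take $R_2=\infty$. The lower bound on link 1 in Theorem 1 allows the sender to use both stations' measurements. For the upper bound, the encoder sees $z^2_t$ and computes the codewords $a^2_t$ itself. ∎

## Appendix A. Proof of Lemma 2

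Let $j^-$ be the sender action before $j$, or $0$ if there is none. Let $k^-$ be the receiver action before $k$, and set $\sigma(j,k^-)=0$ when $(j,k^-)$ is not a pair. At each pair $(j,k)$ place
$$
\lceil\sigma(j,k)\rceil-\lceil\sigma(j,k^-)\rceil\ \text{ supply tokens},\qquad
\lfloor\delta(j^-,k)\rfloor-\lfloor\delta(j,k)\rfloor\ \text{ demand tokens}.
$$
Say that $(j,k)$ is *nested in* $(j',k')$ if $j'\le j$ and $k\le k'$. A supply token may be matched to a demand token if its pair is nested in the pair of the demand token. Choose a maximum matching.

Let $r_{j,k}$ count the matches whose supply token has first index $j$ and whose demand token has second index $k$. Let $j^*(k)$ be the last sender action before $k$, or $0$ if there is none. Let $b_k$ be $\lfloor\delta(j^*(k),k)\rfloor$ plus the number of unmatched demand tokens with second index $k$.

The matches counted on the left of (8) use supply tokens at pairs $(j,k'')$ with $k''\le k$. There are $\lceil\sigma(j,k)\rceil$ such tokens, which proves (8).

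There are $\lfloor\delta(j,k)\rfloor-\lfloor\delta(j^*(k),k)\rfloor$ demand tokens at pairs $(j',k)$ with $j'>j$. Each is unmatched or is counted in some $r_{j'',k}$ with $j''>j$. This proves (9).

By the deficiency form of Hall's theorem, the number of unmatched demand tokens equals the size of some set of demand tokens minus the size of its neighborhood. Let $\mathcal P$ consist of all pairs nested in a pair that carries a token of this set. The neighborhood is exactly the supply in $\mathcal P$. So the number of unmatched demand tokens is at most the demand in $\mathcal P$ minus the supply in $\mathcal P$.

Let $\varphi(k)$ be the largest sender action $j<k$ with $(j,k)\notin\mathcal P$, or $0$ if there is none. Since $\mathcal P$ is closed under nesting, $\varphi$ is nondecreasing, and a pair $(j,k)$ lies in $\mathcal P$ exactly when $j>\varphi(k)$. Let $k^*(j)$ be the largest $k$ with $(j,k)\in\mathcal P$. The token counts telescope, and give
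$$
\sum_kb_k\le\sum_k\delta(\varphi(k),k)-\sum_j\sigma(j,k^*(j)), \tag{14}
$$
where terms with $k^*(j)$ undefined are zero.

Interleave the two stations' indices as follows. A receiver index $l$ precedes a sender index $m$ exactly when $l<m$, or $m>\varphi(k)$ for some receiver action $k\ge l$. This relation is preserved when $l$ decreases or $m$ increases, so it defines a cut.

In this cut, the predecessors of a receiver action $k$ are $\mathcal I_{\varphi(k),k}\setminus k$. The predecessors of a sender action $j$ are $\mathcal I_{j,k^*(j)}\setminus j$, or ${<}j$ if $k^*(j)$ is undefined. By (7), the value of the cut is the right side of (14). This proves (10). ∎

## Appendix B. Signaling changes the leading term

We show that, once the sensor can act, minimizing DI over Gaussian policies can overstate the required rate by an amount of order $\log\kappa$. The mechanism is the familiar bandwidth mismatch of linear signaling.

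Let $a_t,b_t,e_t\in\mathbb R^2$ and $s_t\in\mathbb R$ now denote parts of the state. Up to independent Gaussian noises with coordinate standard deviations $1,\epsilon,\epsilon,\epsilon^6$, respectively, they obey
$$
a_{t+1}=0,\qquad b_{t+1}=a_t,\qquad e_{t+1}=b_t-u^2_t,\qquad s_{t+1}=u^1_t .
$$
Station 1 sees the whole state and station 2 sees $s_t$. The cost weight is $1$ on $e_t$, and $\epsilon^2$ on all other states and on the inputs.

Station 1 can round $a_t$ to the grid $\epsilon\mathbb Z^2\cap[-1/\epsilon,1/\epsilon]^2$, which has at most $9\epsilon^{-4}$ points. It applies the index of the grid point, scaled to $[0,1]$. Station 2 decodes the index from $s_{t+1}$, with error probability $e^{-\Omega(\epsilon^{-4})}$, and applies the grid point. For small $\epsilon$ the cost is at most $c_0\epsilon^2$, with $c_0$ absolute, and no bits are sent. For $\gamma=2c_0\epsilon^2$ we can take $\kappa=\epsilon^{-O(1)}$.

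Now take any jointly Gaussian policy of cost at most $\gamma$. Let $\Omega_1\preceq\Omega_2\preceq\Omega_3$ be the precision matrices of $a_t$ given $(x_{1:t-1},s_{1:t},u^2_{1:t})$, then given $s_{t+1}$ as well, and then given $u^2_{t+1}$ as well. By the chain rule, the DI
$$
\sum_tI(x_{1:t};u^2_t|u^2_{1:t-1},s_{1:t})
$$
contains, for each $a_t$, distinct terms whose sum is $\frac12\log(\det\Omega_1\det\Omega_3/\det\Omega_2)$.

Since $s_{t+1}$ is scalar, some unit vector $v$ satisfies $\Omega_1v=\Omega_2v$. Using $\Omega_1\succeq I$, we get
$$
\det\Omega_1\,\frac{\det\Omega_3}{\det\Omega_2}\ge v^{\mathsf T}\Omega_1v\,\frac{v^{\mathsf T}\Omega_3v}{v^{\mathsf T}\Omega_2v}=v^{\mathsf T}\Omega_3v\ge\frac1{\mathbb E\|a_t-u^2_{t+1}\|^2}.
$$
The last denominator has time average $O(\epsilon^2)$. By Jensen's inequality, the DI rate is at least $\log(1/\epsilon)-O(1)$. The true minimum rate is zero, and the gap in Theorem 2 is $O(\log\log(1/\epsilon))$.
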